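\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\RX}{\widetilde{\bm{R}}_{\bm{X},\beta}}
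\newcommand{\Rao}{\widetilde{R}_{\beta,n}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}

\title{A short derivation of Rao's score tests on correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martín and Almaraz proved that Rao's $\beta$-score test-statistic for a
specified correlation matrix of a normal distribution has an explicit trace
form and a chi-square limit, for every tuning parameter $\beta\geq0$. We give
a short, self-contained proof of this theorem. Once the scores of the
correlations are made orthogonal to the nuisance scores, they are homogeneous
quadratic forms. The Gaussian weight of the density power divergence then
multiplies their inner products with all the scores by one constant, so the
orthogonality survives the weighting. The trace form becomes Parseval's
identity, and the estimation of the nuisance parameters drops out of the
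limit. Neither matrix of the sandwich formula has to be evaluated. The
argument also gives the short form of the test-statistic, the tests of
equicorrelation and uncorrelatedness, and the power under contiguous
alternatives.
\end{abstract}

\section{Introduction}\label{sec-intro}

Large-sample tests on the correlations of a normal vector go back at least to
Bartlett (1954) for independence, Lawley (1963) for equicorrelation and
Jennrich (1970) for a specified matrix $\bR_0$. The score test of Rao (1948)
is a natural competitor, since the model is fitted only under the null
hypothesis. Basu et al.\ (2022) embedded it in a family of $\beta$-score
tests, built on the density power divergence (DPD) of Basu et al.\ (1998).
Here $\beta=0$ is the classical test, and $\beta>0$ downweights remote
observations.

The main theorem of Martín and Almaraz (2026, Theorem 12), in a paper whose
first version dates from 2020, expresses the $\beta$-score test-statistic for
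an arbitrary $\bR_0$ as a multiple of
$\tr((\bR_0^{-1}\RX-\bI_p)^2)$, where $\RX$ is a weighted matrix of
standardized cross products, and gives its chi-square limit. Their derivation
rests on nine preceding statements. The sensitivity matrix $\bJ$ and the
variability matrix $\bK$ of the $\beta$-score are evaluated with Kronecker
products and duplication matrices, $\bK$ is inverted by Woodbury's formula,
the blocks of the two matrices are compared, and a rank-one term is finally
shown to vanish. The limit also draws on the general theory of minimum DPD
estimators (Basu et al., 2011).

This paper proves the same theorem, for all $p\geq2$, $\bR_0$ and
$\beta\geq0$, without those computations. We apply the Gram--Schmidt process
to the ordinary likelihood scores \emph{before} introducing the weights. The
only integration needed afterwards is a change of scale in a Gaussian
integral. It yields one identity, Lemma~\ref{lem-basic}, from which both the
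formula and the limit follow. The outside tools are the central limit theorem
and the uniform law of large numbers; no result on DPD estimators or tests is
assumed.

The ingredients have a history. Orthogonalizing against nuisance scores is
the device behind the $C(\alpha)$ tests of Neyman (1959). That scale-invariant
inference on scatter involves a single constant is known from Tyler (1983) and
Shapiro and Browne (1987); see also Lopuhaä (2024). The separation of the
trace-free part of a matrix under orthogonal invariance is used, for instance,
by Dümbgen et al.\ (2015), and Lemma~\ref{lem-basic} is an elementary case of
the orthogonality of spherical harmonics under radial weights. Martín and
Almaraz (2026, Lemma 8) already use the fact that the overall scale is a
nuisance direction, applying it to their explicit $\bJ$ and $\bK$.

The closest later work is Martín and Marín (2026), who take the test-statistic
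as given and extend its limit to elliptical distributions. According to their
main text, on which our comparison is based, the argument uses the form that
spherical symmetry imposes on the two matrices. Their Remark 9 notes that for
$\bR_0=\bI_p$ the off-diagonal estimating functions are uncorrelated and
insensitive to the nuisance parameters. Our orthogonalized scores have these
two properties for every $\bR_0$. The extension to regression errors by
Martín (2026) obtains the trace form by reduction to the original derivation.

Section~\ref{sec-prelim} sets up the notation and states two lemmas.
Section~\ref{sec-main} contains the theorem and its corollaries, and
Section~\ref{sec-asym} deals with the choice of the root and with local power.
A discussion follows in Section~\ref{sec-disc}. All proofs are in the
Appendix.

\section{Preliminary results}\label{sec-prelim}

\subsection{Notational aspects}\label{sec-not}

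Let $\bm{X}_1,\ldots,\bm{X}_n$ be independent
$\mathcal{N}_p(\bm{\mu},\bm{\Sigma})$ vectors with density $f$, where
$p\geq2$ and $\bm{\Sigma}=\bm{\Lambda}^{1/2}\bR\bm{\Lambda}^{1/2}$ is positive
definite, $\bm{\Lambda}$ being the diagonal matrix of the variances
$\sigma_j^2$ and $\bR=(\rho_{ij})$ the correlation matrix. Write
$\Pn g=n^{-1}\sum_i g(\bm{X}_i)$ and fix $\beta\geq0$. We split the parameter
into a nuisance part $\btau$ and a part $\bm{\zeta}\in\mathbb{R}^r$ that is
zero under the null hypothesis. Two cases are treated together.
\begin{enumerate}
\item[(a)] \emph{Specified matrix}, $\bR=\bR_0$. Here $\btau$ consists of
$\bm{\mu}$ and the variances, $\bm{\zeta}$ of the entries of $\bR-\bR_0$
above the diagonal, and $r=p(p-1)/2$.
\item[(b)] \emph{Non-fixed equicorrelation}, $p\geq3$. Here $\btau$ also
contains $\rho_{12}$, $\bm{\zeta}$ consists of the differences
$\rho_{ij}-\rho_{12}$ for the other pairs $i<j$, and $r=p(p-1)/2-1$. In this
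case $\bR_0$ stands for
$\bR(\rho_{12})=(1-\rho_{12})\bI_p+\rho_{12}\bm{1}_p\bm{1}_p^\top$ and varies
with $\btau$.
\end{enumerate}
Unless otherwise indicated, functions and expectations are evaluated at the
same null point $(\btau,\bm{0})$.

Let $\bs$ be the gradient of $\log f$ in the parameter. The subscripts $1$ and
$2$ denote the blocks for $\btau$ and $\bm{\zeta}$. The $\beta$-score, its
sample mean and the two associated matrices are
\[
\bu=f^\beta\bs-\E[f^\beta\bs],\qquad \bU=\Pn\bu,\qquad
\bJ=\E[f^\beta\bs\bs^\top],\qquad \bK=\Var(\bu).
\]
A \emph{root} is a solution $\widetilde{\btau}$ of the restricted estimating
equations $\bU_1=\bm{0}$, and a tilde marks evaluation at it. Rao's
$\beta$-score test-statistic is the value at $\widetilde{\btau}$ of
\begin{equation}\label{eq-def}
\Rao=n\,\bU_2^\top\bm{V}^{-1}\bU_2,\qquad
\bm{V}=\Var\bigl(\bu_2-\bJ_{21}\bJ_{11}^{-1}\bu_1\bigr).
\end{equation}
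Expanding this variance gives formula (15) of Martín and Almaraz (2026).

Finally, put
\[
\bm{y}=\bm{\Lambda}^{-1/2}(\bm{x}-\bm{\mu}),\qquad
\bz=\bR_0^{-1/2}\bm{y},\qquad w=e^{-\beta\|\bz\|^2/2}.
\]
Then $\bz$ is standard normal and $f^\beta=\gamma w$, with $\gamma>0$ free of
$\bm{x}$. The two constants of the theorem are
\[
\kappa_0=\Pn w-\beta(1+\beta)^{-\frac p2-1},\qquad
\kappa_1=2(1+2\beta)^{-\frac p2-2}.
\]

\subsection{Basic result for the orthogonalized scores}\label{sec-basic}

For a symmetric matrix $\bm{B}$ let $q_{\bm{B}}=\bz^\top\bm{B}\bz-\tr(\bm{B})$.
Then
\begin{equation}\label{eq-inner}
\E[\bz\,q_{\bm{B}}]=\bm{0},\qquad
\E[q_{\bm{B}}\,q_{\bm{B}'}]=2\tr(\bm{B}\bm{B}').
\end{equation}
The first equality holds by parity. The second follows for $\bm{B}'=\bm{B}$ by
diagonalizing $\bm{B}$, and in general by polarization.

With $\bm{A}=\bm{\Lambda}^{1/2}\bR_0^{1/2}$, the derivative of $\log f$ in the
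direction
$(\dot{\bm{\mu}},\dot{\bm{\Sigma}})=(\bm{A}\bm{a},\,2\bm{A}\bm{B}\bm{A}^\top)$
is $\bm{a}^\top\bz+q_{\bm{B}}$. Hence the components of $\bs$ are a basis of
the space $\mathcal{S}$ of all such polynomials, which we equip with the inner
product $\E[gg']$. It follows that $\bJ$ is positive definite. So is $\bK$,
because a nonzero $g\in\mathcal{S}$ has mean zero and takes both signs, so that
$wg$ is not constant.

Let $\mathcal{S}_1$ be the span of the components of $\bs_1$. Shifting
$\bm{\mu}$ and multiplying $\bm{\Sigma}$ by a positive number both preserve the
null hypothesis, so
\begin{equation}\label{eq-free}
z_1,\ldots,z_p,\ q_{\bI_p}\in\mathcal{S}_1 .
\end{equation}
Apply the Gram--Schmidt process to the components of $\bs$, starting with
those of $\bs_1$, and let $\bh=(h_1,\ldots,h_r)^\top$ be the last $r$ functions
obtained. They are an orthonormal basis of the orthogonal complement of
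$\mathcal{S}_1$ in $\mathcal{S}$, and
\begin{equation}\label{eq-gs}
\bs_2=\bm{C}\bs_1+\bm{F}\bh
\end{equation}
for matrices $\bm{C}$ and $\bm{F}$ free of $\bm{x}$, with $\bm{F}$ nonsingular.
Like the scores, the $h_k$ are polynomials in $\bm{x}$ with coefficients smooth
in $\btau$. For the hypothesis $\bR=\bI_p$ they are the products $z_iz_j$,
$i<j$. We never need their expression, or that of $\bm{C}$ or $\bm{F}$.

\begin{lemma}\label{lem-basic}
For every $b\geq0$ and every polynomial $g$ in $\bz$ of degree at most two,
\begin{equation}\label{eq-key}
\E\bigl[e^{-b\|\bz\|^2/2}\,\bh\,g\bigr]=(1+b)^{-\frac p2-2}\,\E[\bh\,g].
\end{equation}
In particular,
\begin{equation}\label{eq-orth}
\E[w\bh]=\bm{0},\qquad
\E[w\bh\bs_1^\top]=\E[w^2\bh\bs_1^\top]=\bm{0},\qquad
\Var(w\bh)=\tfrac12\kappa_1\bI_r .
\end{equation}
\end{lemma}

\subsection{Short form and trace form of the test-statistic}\label{sec-short}

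Define
\[
\bT=\Pn(w\bh),\qquad \bm{\Psi}=\Pn(w\bz\bz^\top)-\kappa_0\bI_p .
\]
The next lemma is an exact identity, valid for every sample. It includes the
short form $n\bU^\top\bK^{-1}\bU$ of Martín and Almaraz (2026, Lemma 8).

\begin{lemma}\label{lem-forms}
At every null point, $\bJ_{21}\bJ_{11}^{-1}=\bK_{21}\bK_{11}^{-1}=\bm{C}$. At
every root,
\begin{equation}\label{eq-forms}
\Rao=n\,\bU^\top\bK^{-1}\bU=\frac{2n}{\kappa_1}\|\bT\|^2
=\frac{n}{\kappa_1}\tr(\bm{\Psi}^2).
\end{equation}
\end{lemma}

\section{Main results}\label{sec-main}

The estimating equations and the tests of this section are those of Martín and
Almaraz (2026, Section 3).

\subsection{Restricted estimators}

\begin{proposition}\label{prp-eq}
In case (a) the equations $\bU_1=\bm{0}$ are equivalent to
\begin{equation}\label{eq-est}
\Pn(w\bm{y})=\bm{0},\qquad
\bigl(\bR_0^{-1}\Pn(w\bm{y}\bm{y}^\top)\bigr)_{jj}=\kappa_0,\quad
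j=1,\ldots,p.
\end{equation}
In case (b) they consist of \eqref{eq-est} and the equation for $\rho_{12}$. In
both cases $\widetilde{\kappa}_0>0$ at every root.
\end{proposition}

Thus the matrix
\[
\RX=(\widetilde{R}_{ij})=\frac{1}{n\widetilde{\kappa}_0}
\sum_{i=1}^n\widetilde{w}(\bm{X}_i)\,
\widetilde{\bm{y}}(\bm{X}_i)\,\widetilde{\bm{y}}(\bm{X}_i)^\top
\]
is well defined, and $\bR_0^{-1}\RX$ has unit diagonal. We call
$\widetilde{\btau}$ a \emph{consistent root} if, under the null hypothesis, it
is a root with probability tending to one and converges in probability to the
true value $\btau_0$. Proposition~\ref{prp-root} below shows that the
restricted minimum DPD estimator is one.

\subsection{Testing a specified correlation matrix}

\begin{theorem}[Martín and Almaraz, 2026, Theorem 12]\label{thm-main}
Let $\bR_0$ be a positive definite correlation matrix and let $\beta\geq0$. At
every root, Rao's $\beta$-score test-statistic for $H_0:\bR=\bR_0$ equals
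\begin{equation}\label{eq-main}
\Rao=n\,\widetilde{\kappa}_0^{\,2}\,\kappa_1^{-1}
\tr\Bigl(\bigl(\bR_0^{-1}\RX-\bI_p\bigr)^2\Bigr).
\end{equation}
Under $H_0$, for every consistent root, $\Rao\toL\chi^2_{p(p-1)/2}$ as
$n\to\infty$.
\end{theorem}

\subsection{Testing fixed equicorrelation and uncorrelatedness}

\begin{corollary}\label{cor-fixed}
For $\bR_0=\bR(\rho_0)$ with a given $\rho_0\in(-\frac1{p-1},1)$, the
test-statistic of Theorem~\ref{thm-main} is
\[
\Rao=\frac{2n\widetilde{\kappa}_0^{\,2}}{\kappa_1(1-\rho_0)^2}\sum_{i<j}
(\widetilde{R}_{ij}-\widetilde{R}_{ii}+1-\rho_0)
(\widetilde{R}_{ij}-\widetilde{R}_{jj}+1-\rho_0).
\]
For $\rho_0=0$ it reduces to
$2n\widetilde{\kappa}_0^{\,2}\kappa_1^{-1}\sum_{i<j}\widetilde{R}_{ij}^{\,2}$.
\end{corollary}

\subsection{Testing non-fixed equicorrelation}

\begin{corollary}\label{cor-free}
In case (b), formula \eqref{eq-main} holds at every root with
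$\bR_0=\bR(\widetilde{\rho}_{12})$. Under the null hypothesis, for every
consistent root, $\Rao\toL\chi^2_{(p+1)(p-2)/2}$.
\end{corollary}

\section{Asymptotic properties}\label{sec-asym}

\subsection{Choice of the root}

The restricted DPD objective is
\[
H_n(\btau)=\int f_{\btau}^{1+\beta}\,d\bm{x}
-\Bigl(1+\frac1\beta\Bigr)\Pn f_{\btau}^\beta\quad(\beta>0),\qquad
H_n(\btau)=1-\Pn\log f_{\btau}\quad(\beta=0),
\]
and its gradient is $-(1+\beta)\bU_1$. Martín and Almaraz (2026, Section 4.1)
observe that it can be unbounded below, and define the estimator as the root
with the least value of $H_n$ in a compact set. The following part of their
result is what connects this definition with Theorem~\ref{thm-main}.

\begin{proposition}\label{prp-root}
Assume the null hypothesis (a) or (b), and let $\mathcal{C}$ be a compact set
of values of $\btau$ with $\btau_0$ in its interior. With probability tending
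to one there is a root that minimizes $H_n$ over $\mathcal{C}$. A root with the
least value of $H_n$ in $\mathcal{C}$ is a consistent root.
\end{proposition}

\subsection{Asymptotic power under contiguous alternatives}

Lemma~\ref{lem-basic} also gives the local power found by Martín and Almaraz
(2026, Section 4.2). Let $\bR_0$ be the correlation matrix at $\btau_0$. Let
$\mathcal{M}$ be the space of the matrices $\bm{D}\bR_0+\bR_0\bm{D}$ with
$\bm{D}$ diagonal, enlarged in case (b) by adding the multiples of
$\bm{1}_p\bm{1}_p^\top-\bI_p$.

\begin{theorem}\label{thm-power}
Let $\bm{\Delta}$ be symmetric with zero diagonal. If
$\bR=\bR_0+n^{-1/2}\bm{\Delta}$, with the means and variances fixed, then
$\Rao\toL\chi_r^2(\delta)$ for every consistent root, with noncentrality
parameter
\[
\delta=\frac{(1+2\beta)^{\frac p2+2}}{(1+\beta)^{p+4}}\cdot\frac12
\min_{\bm{M}\in\mathcal{M}}
\tr\Bigl(\bigl(\bR_0^{-1}(\bm{\Delta}-\bm{M})\bigr)^2\Bigr).
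\]
\end{theorem}

\begin{remark}
The first factor is the asymptotic relative efficiency with respect to
$\beta=0$. At the minimum, $\bm{\Delta}-\bm{M}$ is the adjusted matrix
$\bm{\Delta}^\ast$ of Martín and Almaraz (2026), whose defining conditions are
the normal equations of this least squares problem.
\end{remark}

\section{Discussion}\label{sec-disc}

The rank-one terms of $\bJ$ and $\bK$, which account for much of the original
computation, belong to the direction of the overall scale. Since that direction
is a nuisance, orthogonalizing first removes them before they are written down.
Lemma~\ref{lem-basic} with $b=\beta$ then shows that estimating the nuisance
parameters has no first-order effect on $\bT$, and with $b=2\beta$ that its
components are uncorrelated with equal variances.

The null hypothesis enters the two lemmas and the proof of the limit only
through \eqref{eq-free}. They therefore apply to any smooth coordinates
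$(\btau,\bm{\zeta})$ for which the hypothesis $\bm{\zeta}=\bm{0}$ leaves the
location and the overall scale free. The influence functions and the numerical
work of Martín and Almaraz (2026), and the elliptical theory of Martín and
Marín (2026), are separate results and have not been revisited here.

\section*{References}

Bartlett, M. S. (1954). A note on the multiplying factors for various $\chi^2$
approximations. \emph{Journal of the Royal Statistical Society, Series B},
\textbf{16}, 296--298.

Basu, A., Ghosh, A., Martín, N. and Pardo, L. (2022). A robust generalization
of the Rao test. \emph{Journal of Business \& Economic Statistics},
\textbf{40}, 868--879.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
\emph{Biometrika}, \textbf{85}, 549--559.

Basu, A., Shioya, H. and Park, C. (2011). \emph{Statistical Inference: The
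Minimum Distance Approach}. Boca Raton, FL: Chapman \& Hall/CRC.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate
scatter. \emph{Statistics Surveys}, \textbf{9}, 32--105.

Jennrich, R. I. (1970). An asymptotic $\chi^2$ test for the equality of two
correlation matrices. \emph{Journal of the American Statistical Association},
\textbf{65}, 904--912.

Lawley, D. N. (1963). On testing a set of correlation coefficients for
equality. \emph{Annals of Mathematical Statistics}, \textbf{34}, 149--151.

Lopuhaä, H. P. (2024). Asymptotics of estimators for structured covariance
matrices. arXiv:2407.01974.

Martín, N. (2026). Robust Rao's score tests for the correlation of the errors
in seemingly unrelated regressions. arXiv:2612.17820.

Martín, N. and Almaraz, E. (2026). Rao's score tests on correlation matrices.
arXiv:2012.14238, version of December 2, 2026 (first version by N. Martín,
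2020).

Martín, N. and Marín, J. M. (2026). Robust Rao's score tests on correlation
matrices under elliptical distributions. arXiv:2612.12504.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical
hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics: The Harald
Cramér Volume}, 213--234. New York: Wiley.

Rao, C. R. (1948). Large sample tests of statistical hypotheses concerning
several parameters with applications to problems of estimation.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society},
\textbf{44}, 50--57.

Shapiro, A. and Browne, M. W. (1987). Analysis of covariance structures under
elliptical distributions. \emph{Journal of the American Statistical
Association}, \textbf{82}, 1092--1097.

Tyler, D. E. (1983). Robustness and efficiency properties of scatter matrices.
\emph{Biometrika}, \textbf{70}, 411--420.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge
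University Press.

\appendix

\section{Proofs}

We use the uniform law of large numbers in the following form (van der Vaart,
1998, Example 19.8). Let $m(\bm{x},\btau)$ be measurable in $\bm{x}$, continuous
in $\btau$ on a compact set, and dominated there by a function of $\bm{x}$ that
is integrable under $\btau_0$. Then $\Pn m(\cdot,\btau)$ converges in
probability, uniformly on that set, to the continuous function
$\E_{\btau_0}[m(\bm{X},\btau)]$.

\subsection{Proof of Lemma \ref{lem-basic}}

Write $h_k=\bm{a}^\top\bz+q_{\bm{B}}$. By \eqref{eq-inner} and \eqref{eq-free},
$\bm{a}=\E[\bz h_k]=\bm{0}$ and $2\tr(\bm{B})=\E[q_{\bI_p}h_k]=0$. Hence
$h_k=\bz^\top\bm{B}\bz$ is homogeneous of degree two. For any homogeneous
polynomial $P$ of degree $d$, the substitution $\bz\mapsto\bz/\sqrt{1+b}$ in the
Gaussian integral gives
\begin{equation}\label{eq-scale}
\E\bigl[e^{-b\|\bz\|^2/2}P(\bz)\bigr]=(1+b)^{-\frac{p+d}2}\,\E[P(\bz)].
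\end{equation}
By linearity we may assume that $g$ is homogeneous, and we take $P=h_kg$. If
$g$ has degree two, \eqref{eq-scale} is \eqref{eq-key}. If it has degree zero or
one, then $\E[h_kg]=0$ and both sides of \eqref{eq-key} vanish. To obtain
\eqref{eq-orth}, take $b=\beta$ or $2\beta$, and let $g$ be $1$, a component of
$\bs_1$ or a component of $\bh$. \qed

\subsection{Proof of Lemma \ref{lem-forms}}

By \eqref{eq-gs} and \eqref{eq-orth},
\[
\bJ_{21}=\gamma\E[w\bs_2\bs_1^\top]=\bm{C}\bJ_{11},\qquad
\bu_2-\bm{C}\bu_1=\gamma\bm{F}w\bh,\qquad
\Cov(w\bh,\bu_1)=\bm{0}.
\]
Hence $\bK_{21}=\bm{C}\bK_{11}$ and
$\bm{V}=\frac12\kappa_1\gamma^2\bm{F}\bm{F}^\top$. At a root,
$\bU_2=\gamma\bm{F}\bT$, so $\gamma\bm{F}$ cancels in \eqref{eq-def} and
$\Rao=2n\kappa_1^{-1}\|\bT\|^2$. The form $n\bU^\top\bK^{-1}\bU$ has the same
value. Indeed, it is unchanged when $\bu$ is replaced by its nonsingular linear
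image $(\bu_1,w\bh)$, which has a block diagonal covariance matrix and sample
mean $(\bm{0},\bT)$.

For the trace, consider the linear functional $L(g)=\Pn(wg)-\E[wg]$ on
$\mathcal{S}$, so that $\bU_1=\gamma L(\bs_1)$ and $\bT=L(\bh)$. Formula
\eqref{eq-scale} with $d=2$ and $d=0$ gives
$\E[wq_{\bm{B}}]=-\beta(1+\beta)^{-p/2-1}\tr(\bm{B})$, and therefore
\begin{equation}\label{eq-L}
L(q_{\bm{B}})=\Pn(w\bz^\top\bm{B}\bz)-\kappa_0\tr(\bm{B})
=\tr(\bm{B}\bm{\Psi}).
\end{equation}
Now fix the sample and a root, so that $\bm{\Psi}$ is a constant matrix. Then
$L$ vanishes on $\mathcal{S}_1$, and in particular on $z_1,\ldots,z_p$. By
\eqref{eq-inner} and \eqref{eq-L}, $\E[g\,q_{\bm{\Psi}}]=2L(g)$ for every
$g\in\mathcal{S}$. Thus $q_{\bm{\Psi}}$ is orthogonal to $\mathcal{S}_1$ and has
coordinates $2\bT$ in the basis $\bh$. Parseval's identity gives
$2\tr(\bm{\Psi}^2)=\E[q_{\bm{\Psi}}^2]=4\|\bT\|^2$. \qed

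\subsection{Proof of Proposition \ref{prp-eq}}

The scores of $\bm{\mu}$ have the same span as the components of $\bm{y}$, and
$L(\bm{y})=\Pn(w\bm{y})$ by parity. The score of $\log\sigma_j$ is
$(\bR_0^{-1}\bm{y}\bm{y}^\top)_{jj}-1$, which is of the form $q_{\bm{B}}$ with
$\tr(\bm{B})=1$. Hence \eqref{eq-L} gives \eqref{eq-est}. Summing over $j$
yields $p\kappa_0=\Pn(w\|\bz\|^2)\geq0$. If this were zero, every observation
would have $\bz=\bm{0}$ and $w=1$. But then
$\kappa_0=1-\beta(1+\beta)^{-p/2-1}>0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm-main} and Corollary \ref{cor-free}}

\emph{The formula.} At a root,
$\bm{\Psi}=\widetilde{\kappa}_0(\bR_0^{-1/2}\RX\bR_0^{-1/2}-\bI_p)$, which is
similar to $\widetilde{\kappa}_0(\bR_0^{-1}\RX-\bI_p)$. So \eqref{eq-main} is
the last expression in \eqref{eq-forms}.

\emph{The limit.} Let $\bm{m}(\bm{x},\btau)$ be either $\bu_1$ or $w\bh$. Since
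$0<w\leq1$, on a small closed ball around $\btau_0$ both $\bm{m}$ and its
derivative in $\btau$ are bounded by a polynomial in $\|\bm{x}\|$. On the same
ball $f_{\btau}$ and its derivative are bounded by $c_1e^{-c_2\|\bm{x}\|^2}$
for some $c_1,c_2>0$. We may therefore differentiate the identity
$\int\bm{m}f_{\btau}\,d\bm{x}=\bm{0}$ under the integral sign, and obtain
\[
\E\Bigl[\frac{\partial\bm{m}}{\partial\btau^\top}\Bigr]
=-\E[\bm{m}\bs_1^\top].
\]
The right-hand side is $-\bJ_{11}$ for $\bm{m}=\bu_1$, and it is zero for
$\bm{m}=w\bh$ by \eqref{eq-orth}. Let $\widetilde{\btau}$ be a consistent root.
Integrate the derivative of $\Pn\bm{m}$ along the segment from $\btau_0$ to
$\widetilde{\btau}$, and apply the uniform law of large numbers to that
derivative. With probability tending to one,
\begin{align*}
\bm{0}=\bU_1(\widetilde{\btau})
&=\bU_1(\btau_0)-\{\bJ_{11}(\btau_0)+o_P(1)\}(\widetilde{\btau}-\btau_0),\\
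\bT(\widetilde{\btau})&=\bT(\btau_0)+o_P(1)(\widetilde{\btau}-\btau_0).
\end{align*}
As $\bU_1(\btau_0)=O_P(n^{-1/2})$ and $\bJ_{11}$ is nonsingular, the first line
gives $\widetilde{\btau}-\btau_0=O_P(n^{-1/2})$. The second line then gives
\begin{equation}\label{eq-plug}
\sqrt n\,\bT(\widetilde{\btau})=\sqrt n\,\bT(\btau_0)+o_P(1).
\end{equation}
By \eqref{eq-orth} and the central limit theorem,
$\sqrt n\,\bT(\btau_0)\toL\mathcal{N}_r(\bm{0},\frac12\kappa_1\bI_r)$. Hence
$\Rao=2n\kappa_1^{-1}\|\bT(\widetilde{\btau})\|^2\toL\chi_r^2$. \qed

\subsection{Proof of Corollary \ref{cor-fixed}}

This specialization follows Martín and Almaraz (2026). Put
$\bm{G}=\bR_0^{-1}\RX$. Since $(1-\rho_0)\bR_0^{-1}-\bI_p$ has identical rows,
$(1-\rho_0)(G_{ij}-G_{jj})=\widetilde{R}_{ij}-\widetilde{R}_{jj}$. Also
$G_{jj}=1$ by \eqref{eq-est}. Substitute these relations into
$\tr((\bm{G}-\bI_p)^2)=2\sum_{i<j}G_{ij}G_{ji}$. For $\rho_0=0$ we have
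$\bm{G}=\RX$. \qed

\subsection{Proof of Proposition \ref{prp-root}}

This is the usual consistency argument for minimum contrast estimators. On
$\mathcal{C}$, $f_{\btau}^\beta$ is bounded and $|\log f_{\btau}|$ is dominated
by a polynomial in $\|\bm{x}\|$. So $H_n$ converges in probability, uniformly
on $\mathcal{C}$, to the continuous function
$H(\btau)=\int\phi(f_{\btau},f_{\btau_0})\,d\bm{x}$, where
$\phi(v,v_0)=v^{1+\beta}-(1+1/\beta)v^\beta v_0$ for $\beta>0$ and
$\phi(v,v_0)=v-v_0\log v$ for $\beta=0$. In both cases
$\partial\phi/\partial v=(1+\beta)v^{\beta-1}(v-v_0)$, so $\phi(\cdot,v_0)$ is
minimal only at $v=v_0$. Distinct values of $\btau$ give distinct densities, so
$H$ is minimal only at $\btau_0$.

By compactness and uniform convergence, for any neighbourhood of $\btau_0$, all
the minimizers of $H_n$ over $\mathcal{C}$ lie in it with probability tending
to one. When they are interior to $\mathcal{C}$ they are roots, and they are
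then exactly the roots with the least value of $H_n$ in $\mathcal{C}$. \qed

\subsection{Proof of Theorem \ref{thm-power}}

For symmetric $\bm{M}$, the score at $\btau_0$ in the direction
$\dot{\bm{\Sigma}}=\bm{\Lambda}^{1/2}\bm{M}\bm{\Lambda}^{1/2}$ is
$g_{\bm{M}}=q_{\bm{B}}$ with $\bm{B}=\frac12\bR_0^{-1/2}\bm{M}\bR_0^{-1/2}$. By
\eqref{eq-inner}, $\E[g_{\bm{M}}^2]=\frac12\tr((\bR_0^{-1}\bm{M})^2)$.

The normal family is differentiable in quadratic mean, so the alternatives are
contiguous to the null hypothesis. By Le Cam's third lemma, if $\bm{m}$ has
mean zero and finite variance at $\btau_0$, then under the alternatives
$\sqrt n\,\Pn\bm{m}\toL\mathcal{N}(\E[\bm{m}g_{\bm{\Delta}}],\Var(\bm{m}))$
(van der Vaart, 1998, Theorem 7.2 and Example 6.7). Contiguity preserves
\eqref{eq-plug}, and taking $\bm{m}=w\bh$ and using \eqref{eq-key} we get
\[
\sqrt n\,\bT(\widetilde{\btau})\toL
\mathcal{N}_r\Bigl((1+\beta)^{-\frac p2-2}\,\E[\bh\,g_{\bm{\Delta}}],\
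\tfrac12\kappa_1\bI_r\Bigr).
\]
By \eqref{eq-forms} the limit of $\Rao$ is $\chi_r^2(\delta)$ with
$\delta=2\kappa_1^{-1}(1+\beta)^{-p-4}\|\E[\bh\,g_{\bm{\Delta}}]\|^2$. The last
factor is the squared distance from $g_{\bm{\Delta}}$ to $\mathcal{S}_1$. This
space is spanned by the $g_{\bm{M}}$ with $\bm{M}\in\mathcal{M}$ and by the
$z_j$, and the $z_j$ are orthogonal to every $q_{\bm{B}}$. The squared distance
is therefore $\min_{\bm{M}\in\mathcal{M}}\E[g_{\bm{\Delta}-\bm{M}}^2]$, which
gives the stated value of $\delta$. \qed

\end{document}
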